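# Phase Transition for Random Quantified Formulas with an Arbitrary Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random quantified Boolean formulas with $O(n)$ existential variables. Each clause has $e\ge 3$ literals drawn uniformly from a set of $n$ existential variables, and a bounded number of other randomly signed literals. We prove that the phase transition is sharp and that its window has order exactly $\sqrt n$, whatever the quantifier prefix and the number of alternations. For one alternation, with $m=O(n)$ universal variables of which $a$ occur in each clause, we prove two further results. The transition lies $\Theta(\sqrt{mn})$ clauses below $2^a$ times that of $e$-SAT, and $\varepsilon n$ clauses later the universal player can force a linear number of falsified clauses.

## 1. Introduction

Three questions are asked about the phase transition of a random satisfiability problem: whether it is sharp, how wide it is, and where it lies. For random $k$-SAT with $k\ge3$ and $n$ variables, Friedgut (1999) proved sharpness, and Wilson (2002) showed that the window contains $\Omega(\sqrt n)$ clauses. Carenini (2026) bounded the window by $O(n^{1/2+1/k})$ and deduced that the critical ratio converges. Two preprints of OpenAI (2026a, 2026b) show that the number of clauses at which the formula becomes unsatisfiable has variance $\Theta(n)$, so that the window has order $\sqrt n$.

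Much less is known once quantifiers alternate. Gent and Walsh (1999) and Chen and Interian (2005) proposed models of random quantified formulas and observed an abrupt transition in experiments. The published rigorous analyses that we know of concern formulas whose existential part can be solved in polynomial time. Creignou, Daudé, and Egly (2007) treated XOR-formulas with one alternation. They showed that the transition is sharp when each clause has at least three existential variables, and concluded that universal variables do not change its nature. Creignou, Daudé, Egly, and Rossignol (2009) located the threshold for ordinary clauses with one universal and two existential literals. Both works rest on explicit certificates of falsity, given by linear algebra or by implication cycles.

With three existential literals per clause no such certificates are available, and the methods developed for $k$-SAT do not apply directly. Those methods use the fact that a clause makes a formula unsatisfiable as soon as each of its literals does. A single universal variable destroys this property. The formula
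$$\forall x\,\exists y_1\exists y_2\ (x\vee\neg y_1)\wedge(\neg x\vee\neg y_2)$$
becomes false if we add $y_1$, and false if we add $y_2$, but it stays true if we add $y_1\vee y_2$.

We replace this property by an operation that is valid under every prefix: an existential variable may copy an earlier one. Fixing a variable leaves a few shortened clauses, and each of them can be satisfied by making two of its literals opposite. The result is again a typical random formula, apart from a few variables of larger degree. In Section 3 we deduce that fixing a variable costs no more than adding a bounded number of random clauses.

We prove in Section 4 that, for $e\ge3$ and $O(n)$ existential variables, the number of clauses at which the formula becomes false has variance $\Theta(n)$. The constants do not depend on the prefix, so the result covers every level of the polynomial hierarchy and the fully alternating prefixes that make QSAT complete for PSPACE. It contains the linear variance of $k$-SAT as a special case. In Section 5 we turn to one alternation with $m=O(n)$ universal variables. We determine the order of the displacement caused by these variables, and we show that the threshold for falsity is also the threshold for a linear number of falsified clauses. We do not prove that the critical ratio converges when $m$ is proportional to $n$, a question recorded as open by Amendola, Ricca, and Truszczynski (2018).

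## 2. Random Quantified Formulas and Their Hitting Time

In this section we define the model, bound the location of its transition, and collect the probabilistic tools.

### 2.1 Notation

Throughout the paper $e\ge3$ is a fixed integer, and the exponential function is written $\exp$. A *prefix* $Q$ is a finite sequence of quantified Boolean variables. We distinguish a set $Y$ of $n$ existential variables, which may occupy any positions in $Q$. The set of all other variables is $X$.

A *random clause* is the disjunction of two independent parts.

- Its *$Y$-part* is a uniformly chosen sequence of $e$ literals on distinct variables of $Y$.
- Its *$X$-part* has an arbitrary distribution. It is a possibly empty disjunction of literals over $X$, or the constant true.

A *model* consists of $Q$, $Y$ and the law $\mu$ of a random clause. Given independent random clauses $C_1,C_2,\dots$, we put
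$$\Phi_L=Q\,(C_1\wedge\dots\wedge C_L),\qquad H=\min\{L:\Phi_L\text{ is false}\}.$$
We call $H$ the *hitting time*. Thus $\mathsf{Pr}(\Phi_L\text{ is true})=\mathsf{Pr}(H>L)$.

A model is *regular*, with parameters $a$ and $\rho$, if $Q$ has at most $\rho n$ existential variables and the $X$-part has at most $a$ literals, on distinct variables and with independent uniform signs. The following models are regular.

- Random $e$-SAT, where $X$ is empty. We denote its hitting time by $H_0$.
- Random $(a,e)$-QSAT, where $X$ consists of $m$ universal variables and the $X$-part is uniform among clauses on $a$ distinct variables. The two kinds of variables may be interleaved in any way. The prefix $\forall X\exists Y$ gives the two-block model of Chen and Interian.
- Models with a prescribed number of uniformly chosen literals from each of finitely many blocks of size $\Theta(n)$, provided that some existential block contributes at least three.

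We always assume that $n$ is large enough. We write $A\lesssim B$ for $A=O(B)$. Implied constants depend only on the fixed parameters, never on the prefix or on the law of the $X$-part.

### 2.2 Upper and Lower Bounds for the Hitting Time

If the $Y$-parts are simultaneously satisfiable, then the formula is true. Hence $\mathsf EH\ge\mathsf EH_0\gtrsim n$, the last bound being classical (Chvátal & Reed, 1992).

Conversely, a true formula remains satisfiable when all universal variables are set to 0. In a regular model, a union bound over the existential assignments gives
$$\mathsf{Pr}(H>L)\le 2^{\rho n}(1-2^{-a-e})^L. \tag{1}$$
Therefore $\mathsf EH=\Theta(n)$ in every regular model.

### 2.3 The Poisson Model

Fix a positive integer $K$. Let $\Pi$ be a Poisson process of *dated clauses* $(t,C)$, with $0\le t\le Kn$ and intensity $\Lambda=dt\otimes\mu$. We write $\Pi_t$ for the clauses dated at most $t$, and $+$ for the union of multisets. For $v\in Y$, the number $\deg v$ of clauses of $\Pi$ containing $v$ is Poisson with mean $\lambda=eK$. Deleting these clauses gives $\Pi^{-v}$.

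We use three standard facts (see Last & Penrose, 2017).

- *Change of intensity.* A Poisson process of intensity $f\Lambda$ has density $\exp(\int(1-f)\,d\Lambda)\prod_{\xi\in\Pi}f(\xi)$ with respect to $\Pi$. In particular, $\Pi^{-v}$ has density at most $\exp(\lambda)$.
- *Mecke's formula.* For $\psi\ge0$, the expected sum of $\psi(\Pi;\xi_1,\dots,\xi_j)$ over sequences of $j$ distinct points of $\Pi$ is $\int\mathsf E\psi(\Pi+\xi_1+\dots+\xi_j;\xi_1,\dots,\xi_j)\,d\Lambda^j$.
- *Poincaré's inequality.* For bounded $\psi$, $\mathsf{Var}\,\psi(\Pi)\le\int\mathsf E(\psi(\Pi+\xi)-\psi(\Pi))^2\,d\Lambda(\xi)$.

**Lemma 2.1** *Let $V=\frac1n\sum_{v\in Y}9^{\deg v}$. Every random variable $\psi$ with $0\le\psi\le(Kn)^2$ satisfies $\mathsf E[V\psi]\lesssim\mathsf E\psi+1$.*

**Proof:** Let $\deg_jv$ count the clauses whose $j$th $Y$-literal is on $v$. By convexity, $V$ is at most the average over $j\le e$ of $V_j=\frac1n\sum_v9^{e\deg_jv}$. For fixed $j$, the variables $\deg_jv$ are independent and Poisson with mean $K$. Hence $V_j$ has a constant mean $c_0$, and $\mathsf E(V_j-c_0)^4\lesssim n^{-2}$. Since $(z-1)_+\le z^4$, we get $\mathsf E(V-c_0-1)_+\lesssim n^{-2}$. Thus $\mathsf E[V\psi]\le(c_0+1)\mathsf E\psi+O(1)$. ∎

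## 3. The Cost of Fixing a Variable

In this section we compare the effect of a random unit clause with that of a random clause. We will need the comparison for two different functions of the formula, so we first isolate the properties it uses.

### 3.1 Substitutions and Scores

A *substitution* $\sigma$ for $v\in Y$ replaces $v$ by a constant, or by a literal on a variable of $Y$ that precedes $v$ in $Q$. For a multiset $F$ of clauses, we obtain $F^\sigma$ by making this replacement everywhere, keeping any dates, and deleting the clauses that become trivially true.

If $Q\,F^\sigma$ is true, then so is $Q\,F$. Indeed, take Skolem functions for $F^\sigma$, in which $v$ does not occur, and redefine the function of $v$ according to $\sigma$. The new function depends only on universal variables preceding $v$.

**Example 3.1** *Suppose that $\neg y_1$ occurs only in the clause $x\vee\neg y_1\vee y_2\vee y_3$, and that $y_2$ precedes $y_3$. Substituting true for $y_1$ leaves the short clause $x\vee y_2\vee y_3$. Substituting $\neg y_2$ for $y_3$ removes it. The other clauses of $y_3$ are handed over to $y_2$, and keep their length unless they already contained $y_2$.*

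From now on, each clause of $F$ is either dated or *permanent*, and may have any length. Fix an interval $J\subseteq[0,Kn]$, possibly empty. Let $S_v$ be an independent copy of the clauses of $\Pi$ that contain $v$ and are dated in $J$. A measurable function $\varphi$ of $F$, with values in $[0,Kn]$, is a *score* if the following two conditions hold.

**(S1)** The value of $\varphi$ does not increase when a clause is added, or when a clause is replaced by a permanent clause that implies it.

**(S2)** For every $F$, every $v\in Y$ and every substitution $\sigma$ for $v$, we have $\varphi(F)\ge\mathsf E\,\varphi((F+S_v)^\sigma)$.

The basic example is the *time of falsity* $\tau(F)$. This is the first $t$ at which the permanent clauses and the clauses dated at most $t$ form a false formula, or $Kn$ if there is no such $t$. By the observation above, $\tau$ is a score with $J$ empty.

We write $\Delta(F;\Psi)=\varphi(F)-\varphi(F+\Psi)$ for the *cost* of adding the permanent clauses $\Psi$ to $F$.

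### 3.2 Unit Clauses and Random Clauses

**Proposition 3.2** *Let $\varphi$ be a score and $p\in\{1,2\}$. Let $C$ be a random clause and $\ell$ a uniform literal over $Y$, both independent of $\Pi$. Then*
$$\|\Delta(\Pi;\ell)\|_p\lesssim1+\|\Delta(\Pi;C)\|_p .$$
*The implied constant, and how large $n$ must be, depend only on $e$ and $K$.*

**Proof:** All norms are $L^p$ norms. Let $B_1,B_2,\dots$ be independent uniform clauses on two distinct variables of $Y$. Put
$$\alpha=\|\Delta(\Pi;C)\|,\qquad g_d=\|\Delta(\Pi;B_1,\dots,B_d)\|,\qquad h_d=\|\Delta(\Pi;\ell,B_1,\dots,B_d)\|.$$
We have $g_0=0$, and we must bound $h_0$.

*Step 1: eliminating the unit clause.* Condition on $\ell$, and let $v$ be its variable. Some $B_i$ with $i\le d$ contains $v$ with probability at most $2d/n$. This event contributes $O(dn^{p-1})$ to $h_d^p$.

Otherwise, apply (S2) with the substitution that makes $\ell$ true. The number $D$ of clauses of $\Pi+S_v$ containing $\neg\ell$ is Poisson with mean at most $\lambda$. Since $e\ge3$, each of them keeps at least two $Y$-literals. Using (S1), replace each by the permanent clause formed of the first two. The resulting clauses $B'_1,\dots,B'_D$ are independent, uniform over $Y\setminus\{v\}$, and independent of $\Pi^{-v}$. As $\varphi(\Pi)\le\varphi(\Pi^{-v})$, we obtain
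$$\Delta(\Pi;\ell,B_1,\dots,B_d)\le\mathsf E_{S_v}\,\Delta(\Pi^{-v};B_1,\dots,B_d,B'_1,\dots,B'_D).$$
Each $B'_i$ has density at most 2 with respect to $B_1$, and $\Pi^{-v}$ has density at most $\exp(\lambda)$. By Jensen's inequality,
$$h_d^p\lesssim\mathsf E\big[2^Dg_{d+D}^p\big]+dn^{p-1}. \tag{2}$$

*Step 2: eliminating a binary clause.* Let $d\ge1$ and condition on $B_d=z\vee z'$. Name the literals so that the variable $u$ of $z$ precedes the variable $v$ of $z'$. Let $\sigma$ replace $z'$ by $\neg z$. This substitution deletes $B_d$.

Let $\Pi'$ be the image under $\sigma$ of those clauses of $\Pi+S_v$ that do not contain both $u$ and $v$. Then
$$\Pi'=\Pi^{-v}+N,$$
where $N$ is an independent Poisson process of clauses containing $u$ but not $v$, with intensity at most $2\Lambda$. Given $B_d$, the density of $\Pi'$ with respect to $\Pi$ is therefore at most $\exp(\lambda)3^{\deg u}$. The variable $u$ takes each value with probability at most $2/n$, so the unconditional density of $\Pi'$ is $O(V)$. Put
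$$\gamma=\|\varphi(\Pi^{-v})-\varphi(\Pi')\|,$$
which does not depend on $d$.

Call a clause *exceptional* if it belongs to $\Pi+S_v$ and contains both $u$ and $v$, or if it is one of $B_1,\dots,B_{d-1}$ and contains $u$ or $v$. The number of exceptional clauses of the first kind is Poisson with mean $O(1/n)$. Let $\mathcal E$ be the event that there are at least two exceptional clauses, or that some $B_i$ with $i<d$ contains both $u$ and $v$. Then $\mathsf{Pr}(\mathcal E)\lesssim d^2/n^2$.

Outside $\mathcal E$ we define a list $\Psi$ of permanent clauses.

- If no clause of $\Pi+S_v$ is exceptional, let $\Psi=(B_1^\sigma,\dots,B_{d-1}^\sigma)$. Each such list has at most two preimages outside $\mathcal E$. So its probability is at most twice its probability under the law of $(B_1,\dots,B_{d-1})$.
- Otherwise, let $\ell'$ be the first $Y$-literal of the exceptional clause that is on neither $u$ nor $v$, and let $\Psi=(\ell',B_1,\dots,B_{d-1})$. The probability of each such list is $O(1/n)$ times its probability under the law of $(\ell,B_1,\dots,B_{d-1})$.

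Conditions (S1) and (S2) give
$$\Delta(\Pi;B_1,\dots,B_d)\le\mathsf E_{S_v}\Big[\varphi(\Pi^{-v})-\varphi(\Pi')+\Delta(\Pi';\Psi)\mathbf 1_{\mathcal E^c}+Kn\mathbf 1_{\mathcal E}\Big].$$
Given $B_d$, the event $\mathcal E$ and the list $\Psi$ are independent of $\Pi'$. We first bound the law of $\Psi$ as above, then use the density of $\Pi'$ and Lemma 2.1. This yields
$$\|\Delta(\Pi';\Psi)\mathbf 1_{\mathcal E^c}\|^p\lesssim g_{d-1}^p+h_{d-1}^p/n+1 .$$
Hence, for some constant $c_1\ge1$,
$$g_d\le\gamma+c_1\big(g_{d-1}+n^{-1/p}h_{d-1}+d^2\big). \tag{3}$$

*Step 3: solving the recurrence.* Let $\theta=4c_1$ and $g^*=\sup_d\theta^{-d}g_d$, which is finite because $g_d\le Kn$. A Poisson variable has all exponential moments, so (2) gives
$$h_d\lesssim\theta^dg^*+dn^{1-1/p}.$$
Insert this into (3), divide by $\theta^d$, and use $p\le2$. We get $g^*\le\gamma+(\frac14+o(1))g^*+O(1)$. Therefore
$$h_0\lesssim g^*\lesssim\gamma+1. \tag{4}$$

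*Step 4: the cost of the transferred clauses.* Condition again on $B_d$, and let $\lambda'$ be the total intensity of $N$. Write $N=\xi_1+\dots+\xi_M$, where $M$ is Poisson with mean $\lambda'$ and independent of the i.i.d. sequence $(\xi_i)$. Let $\delta_i\ge0$ be the decrease of $\varphi$ when $\xi_i$ is added to $\Pi^{-v}+\xi_1+\dots+\xi_{i-1}$. Then
$$\mathsf E\big(\varphi(\Pi^{-v})-\varphi(\Pi')\big)^p\le\sum_{i\ge1}\mathsf E[M\mathbf 1_{M\ge i}]\ \mathsf E\delta_i^p\le\sum_{i\ge1}\frac{\lambda'^{\,i}}{(i-1)!}\,\mathsf E\delta_i^p .$$

The law of each $\xi_i$ is at most $2/\lambda'$ times the restriction of $\Lambda$ to clauses containing $u$. Let $C_u$ be a random clause conditioned to contain $u$. We make $\xi_i$ permanent, replace $\Pi^{-v}$ by $\Pi$, and apply Mecke's formula to $\xi_1,\dots,\xi_{i-1}$. This gives
$$\mathsf E\delta_i^p\le\lambda\exp(\lambda)\,(2/\lambda')^i\,(i-1)!\ \mathsf E\Big[\binom{\deg u}{i-1}\Delta(\Pi;C_u)^p\Big].$$
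Summing over $i$ and averaging over $B_d$, we obtain
$$\gamma^p\lesssim\frac1n\sum_{u\in Y}\mathsf E\big[3^{\deg u}\Delta(\Pi;C_u)^p\big].$$

For any $r\ge1$ we have $3^{\deg u}\le r+9^{\deg u}/r$. The first term contributes $r\alpha^p$, because $C_u$ has law $\mu$ when $u$ is uniform. For the second term, bound the cost of $C_u$ by that of its first $Y$-literal not on $u$. This literal has density at most 2 with respect to $\ell$. By Lemma 2.1,
$$\gamma^p\lesssim r\alpha^p+(h_0^p+1)/r,$$
with a constant independent of $r$. Together with (4), for a large enough constant $r$, this gives $h_0\lesssim\alpha+1$. ∎

## 4. The Case of an Arbitrary Prefix

In this section the score is the time of falsity $\tau$, and we write $\tau$ for $\tau(\Pi)$.

### 4.1 The Cost of a Clause

Proposition 3.2 bounds the cost of a literal by that of a clause. We now prove an inequality in the other direction, with an arbitrarily small coefficient. As in the recent proofs for $k$-SAT (see Gamarnik, 2026), we use the fact that a formula which many clauses would falsify cannot stay true for long.

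**Proposition 4.1** *In every model, $\mathsf E\Delta(\Pi;C)^2$ and $\mathsf E\Delta(\Pi;\ell)^2$ are bounded by a constant depending only on $e$ and $K$.*

**Proof:** Call these two quantities $\alpha^2$ and $\beta^2$. Given $\Pi_t$, let $q(t)$ be the probability that $Q(\Pi_t\wedge C)$ is false, and let $f(t)$ be the probability that $Q(\Pi_t\wedge\ell)$ is false. Since $(\tau-\tau')^2=2\int_{\tau'}^\tau(\tau-t)\,dt$, we have
$$\alpha^2=2\,\mathsf E\int_0^\tau(\tau-t)q(t)\,dt,\qquad\beta^2=2\,\mathsf E\int_0^\tau(\tau-t)f(t)\,dt.$$

If $C$ makes the formula false, so does each of its first two $Y$-literals. Hence $q(t)\le2f(t)^2$. Fix $\eta>0$, and let $t_\eta$ be the first time at which $q(t)>\eta$, or $Kn$ if there is none. Before $t_\eta$ we have $q(t)\le\sqrt{2\eta}\,f(t)$. After this stopping time, clauses that falsify $\Pi_{t_\eta}$ arrive at rate at least $\eta$, so $\mathsf E(\tau-t_\eta)_+^2\le2/\eta^2$. Splitting the first integral at $t_\eta$ gives
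$$\alpha^2\le\sqrt{2\eta}\,\beta^2+2/\eta^2 .$$
Proposition 3.2 gives $\beta^2\lesssim\alpha^2+1$. It remains to take $\eta$ to be a small enough constant. ∎

### 4.2 The Scaling Window

The lower bound on the window comes from clauses that cannot affect the truth value. This idea is due to Wilson (2002). We give a direct proof that is uniform in the prefix.

**Proposition 4.2** *In every model, $\mathsf{Pr}(H=L+1)\lesssim n^{-1/2}$ for $0\le L\le Kn$.*

**Proof:** Call a clause of $\Phi_{L+1}$ *isolated* if it shares no variable of $Y$ with the other clauses. Let $A$ be the proportion of isolated clauses, and let $I$ be the number of variables of $Y$ absent from $\Phi_{L+1}$. Put $B=\binom{I+e}{e}/\binom ne$.

Suppose that $\Phi_L$ omits $I'\ge e$ variables of $Y$. Then $C_{L+1}$ is isolated with probability $\binom{I'}e/\binom ne$. In that case $I+e=I'$, and $\Phi_{L+1}$ has the same truth value as $\Phi_L$. By symmetry among the clauses,
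$$\mathsf E\big[(A/B)\mathbf 1_{\Phi_{L+1}\text{ true}}\big]=\mathsf{Pr}(\Phi_L\text{ true},\ I'\ge e),\qquad\mathsf E[A/B]=\mathsf{Pr}(I'\ge e).$$
It follows that
$$\mathsf{Pr}(H=L+1)\le1-\mathsf E[A/B]+\mathsf E(A/B-1)_+=\mathsf E(1-A/B)_+ .$$

Let $\theta=\exp(-eL/n)$, which is bounded away from 0. We have
$$\mathsf EA=\Big(\tbinom{n-e}e\big/\tbinom ne\Big)^L=\theta^e+O(1/n),\qquad\mathsf EI/n=(1-e/n)^{L+1}=\theta+O(1/n).$$
Resampling one clause changes $I$ by at most $e$. It changes $(L+1)A$ by at most $2e+1$, and only if the old or the new clause meets another clause in $Y$, which has probability $O(L/n)$. By the Efron–Stein inequality, both $A$ and $I/n$ have variance $O(1/n)$.

Since $B=(I/n)^e+O(1/n)$, both $\mathsf E|A-\theta^e|$ and $\mathsf E|B-\theta^e|$ are $O(n^{-1/2})$. Finally, distinguishing whether $B\ge\theta^e/2$, we see that
$$(1-A/B)_+\le2\theta^{-e}\big(|A-\theta^e|+|B-\theta^e|\big).$$
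Taking expectations completes the proof. ∎

**Theorem 4.3** *Fix $e\ge3$, $a$ and $\rho$. Uniformly over all regular models with these parameters, whatever the prefix,*
$$\mathsf EH=\Theta(n)\qquad\text{and}\qquad\mathsf{Var}\,H=\Theta(n).$$
*For each $0<\eta<\frac12$, the number of values of $L$ with $\eta\le\mathsf{Pr}(\Phi_L\text{ is true})\le1-\eta$ is $\Theta_\eta(\sqrt n)$, and they all lie within $O_\eta(\sqrt n)$ of $\mathsf EH$. In particular, the phase transition is sharp.*

**Proof:** Take $K\ge2^{a+e}\rho$. A dated clause costs no more than the same clause made permanent. Poincaré's inequality and Proposition 4.1 therefore give
$$\mathsf{Var}\,\tau\le Kn\,\mathsf E\Delta(\Pi;C)^2\lesssim n.$$

Realize $\Pi$ by giving $C_j$ the date $T_j$, where $(T_j)$ is an independent Poisson process of rate 1. Then $\tau=\min(T_H,Kn)$. With $H'=\min(H,Kn)$, we have $|\tau-H'|\le|T_{H'}-H'|$. The right-hand side has second moment $\mathsf EH'\le Kn$. Moreover, (1) gives $\mathsf E(H-H')^2=O(1)$. Hence $\mathsf{Var}\,H\lesssim n$, and Chebyshev's inequality gives the upper bounds on the window.

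By Proposition 4.2 and (1), every value of $H$ has probability $O(n^{-1/2})$. This gives the lower bounds on the variance and on the window. ∎

## 5. The Case of One Alternation

In this section we consider $(a,e)$-QSAT with the prefix $\forall X\exists Y$. The parameters $a\ge1$, $e\ge3$ and $\rho\ge1$ are fixed, and $X=\{x_1,\dots,x_m\}$ with $a\le m\le\rho n$. A clause is *active* under an assignment to $X$ if its $X$-part is false.

### 5.1 The Location of the Transition

A fixed assignment to $X$ activates each clause with probability $2^{-a}$, so $\mathsf EH\le2^a\mathsf EH_0$. The next theorem measures how much the universal player gains by choosing the assignment.

**Theorem 5.1** *For the prefix $\forall X\exists Y$, with $a\ge1$, $e\ge3$ and $a\le m\le\rho n$,*
$$2^a\,\mathsf EH_0-\mathsf EH=\Theta(\sqrt{mn}).$$

**Proof:** For the upper bound we release the universal variables one at a time. Take $K\ge2^{a+e}$. Let $\tau_j$ be the time of falsity of $\Pi$ when $x_1,\dots,x_j$ are universal and the other variables of $X$ are set to 0. In each of these models, the formula without a cap on the dates is true at time $t$ with probability at most $2^n\exp(-2^{-a-e}t)$. Hence
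$$\mathsf E\tau_0=2^a\mathsf EH_0+O(1),\qquad\mathsf E\tau_m=\mathsf EH+O(1).$$

We have $\tau_j=\min(\tau_{j-1},\tau'_{j-1})$, where $\tau'_{j-1}$ is defined like $\tau_{j-1}$ but with $x_j=1$. Condition on the clauses that do not contain the variable $x_j$. Then $\tau_{j-1}$ depends only on the clauses where it occurs positively, and $\tau'_{j-1}$ only on those where it occurs negatively. So they are conditionally independent and identically distributed.

The clauses containing $x_j$ have total intensity $Kna/m$. Each costs no more than its first $Y$-literal, which is uniform. By Poincaré's inequality and Proposition 4.1, the expected conditional variance of $\tau_{j-1}$ is $O(n/m)$. Therefore
$$\mathsf E\tau_{j-1}-\mathsf E\tau_j=\tfrac12\mathsf E|\tau_{j-1}-\tau'_{j-1}|\lesssim\sqrt{n/m},$$
and we sum over $j$.

For the lower bound, let $L=\lfloor\mathsf EH_0/2\rfloor$. We assign $x_1,\dots,x_m$ in turn. Among the first $L$ clauses, consider those whose universal variable of largest index is $x_j$ and whose other universal literals are false. Set $x_j$ so as to activate at least half of them.

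The number $n_j$ of these clauses is binomial, with mean $\nu_j=2^{1-a}L\binom{j-1}{a-1}/\binom ma$. The number activated is $(n_j+|W_j|)/2$, where $W_j$ is a sum of $n_j$ independent signs. We have $\mathsf EW_j^2=\nu_j$ and $\mathsf EW_j^4\le\nu_j+3\nu_j^2$. At least $m/(2a)$ indices satisfy $j\ge(m+a)/2$, and for these $\nu_j\gtrsim n/m\gtrsim1$. Hölder's inequality then gives $\mathsf E|W_j|\gtrsim\sqrt{n/m}$. Thus the number $N$ of active clauses among the first $L$ satisfies
$$\mathsf EN-2^{-a}L\gtrsim\sqrt{mn}.$$

Our assignment depends only on the $X$-parts of the first $L$ clauses. So the $Y$-parts of all active clauses form a random $e$-SAT sequence independent of the $X$-parts. Denote its hitting time by $H_0$. Each clause after the first $L$ is active with probability $2^{-a}$, whence
$$\mathsf EH\le L+2^a\mathsf E(H_0-N)_+\le2^a\mathsf EH_0-(2^a\mathsf EN-L)+2^aL\,\mathsf{Pr}(H_0<L).$$
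The last term is $O(1)$ by Theorem 4.3 and Chebyshev's inequality. ∎

### 5.2 The Number of Falsified Clauses

For assignments $x$ to $X$ and $y$ to $Y$, put
$$\mathrm{val}(L)=\max_x\min_y\#\{i\le L:(x,y)\text{ falsifies }C_i\}.$$
The formula $\Phi_L$ is false exactly when $\mathrm{val}(L)\ge1$. Having exponentially many choices, the universal player might force one falsified clause at a much lower density than a linear number. We show that this does not happen. For unquantified formulas, the corresponding statement is part of a theorem of Panchenko (2026).

We first show that a small set of clauses can always be repaired cheaply. The proof combines an expansion estimate in the manner of Chvátal and Szemerédi (1988) with a weighted, parallel version of the random walk of Papadimitriou (1991).

**Lemma 5.2** *For every $K_0\ge1$ there is $0<\omega<1$ such that, for every $\delta>0$, there is $\delta'>0$ with the following property. Let $L\le K_0n$. With probability at least $0.9$, the following holds for all $x$, all $y$ and every set $A$ of at most $\omega n$ of the first $L$ clauses. If $(x,y)$ falsifies at most $\delta'n$ of the $L$ clauses, then some $(x,y')$ satisfies $A$ and falsifies at most $\delta n$ of the $L$ clauses.*

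**Proof:** If $j$ clauses contain fewer than $(e-\frac54)j$ variables of $Y$, then at least $5j/4$ of their $ej$ positions repeat an earlier variable. The probability that some $j$ clauses do so is at most
$$\binom Lj2^{ej}\Big(\frac{ej}{n-e}\Big)^{5j/4}\le\big(O((j/n)^{1/4})\big)^j.$$
For small $\omega$, the sum over $1\le j\le\omega n$ is $o(1)$. By Markov's inequality, with probability at least $0.95$ the squared degrees of the variables of $Y$ sum to at most $c_2n$, for a constant $c_2$. Assume that both properties hold. By the Cauchy–Schwarz inequality, any $k$ variables then occur in at most $\sqrt{c_2kn}$ clauses.

We may discard the inactive clauses of $A$. By the fractional form of Hall's theorem, there are weights $w(C,v)\ge0$, for $C\in A$ and $v$ a $Y$-variable of $C$, with
$$\sum_vw(C,v)=e-\tfrac54,\qquad\sum_Cw(C,v)\le1.$$
Start from $y$. In each round, every falsified clause $C\in A$ picks one of its variables $v$ with probability $w(C,v)/(e-\frac54)$, and every picked variable is flipped once.

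Let $\pi_r$ be the largest probability that a given clause of $A$ is falsified after $r$ rounds. A falsified clause is satisfied after the next round. A satisfied clause can become falsified only if another clause picks one of its variables. Hence
$$\pi_{r+1}\le\pi_r\max_{C\in A}\sum_{v\in C}\frac{1-w(C,v)}{e-\frac54}=\frac{5/4}{e-5/4}\,\pi_r\le\frac57\,\pi_r .$$
So the process ends almost surely with $A$ satisfied, and the expected number of flips after round $r$ is at most $4(5/7)^rn$.

Choose $\eta>0$ with $\sqrt{c_2\eta}\le\delta/2$, and then $r$ with $4(5/7)^r\le\eta/2$. If $k$ clauses of $A$ are falsified before a round, at most $k$ variables are flipped, and at most $\sqrt{c_2kn}$ clauses of $A$ are falsified after it. Thus, for small enough $\delta'\le\delta/2$, the first $r$ rounds make at most $\eta n/2$ flips. Some run therefore makes at most $\eta n$ flips in all. Its result falsifies at most $\delta'n+\sqrt{c_2\eta}\,n\le\delta n$ clauses. ∎

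**Theorem 5.3** *Consider the prefix $\forall X\exists Y$, with $a\ge1$, $e\ge3$ and $a\le m\le\rho n$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all $L\ge\mathsf EH+\varepsilon n$,*
$$\mathsf{Pr}\big(\mathrm{val}(L)\le cn\big)\le\exp(-cn).$$

**Proof:** We let the universal player declare some clauses hard, while the others may be dropped at random. We show that few hard clauses suffice, and then apply Lemma 5.2.

Put $t=\varepsilon n$ and $L_1=\lceil\mathsf EH+6t\rceil$. Since $\varepsilon$ is arbitrary and $\mathrm{val}$ is nondecreasing, it is enough to treat $L_1$. Choose a constant $K_0\ge1$ with $L_1\le K_0n$, and take $\omega$ from Lemma 5.2. Set
$$\zeta=\frac{\omega}{30K_0},\qquad R=2\rho+2K_0\ln(1/\zeta)+2,\qquad K=\lceil\max(K_0,R)\rceil .$$
Let $\kappa>0$ be a small constant, to be chosen below, and let $s=R/(\kappa\varepsilon)$. We require $s\ge2$.

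*Step 1: a score.* Let $L$ be a real number between $\mathsf EH+2t$ and $\mathsf EH+3t$. A *state* of $F$ is a pair $(x,A)$, where $x$ assigns $X$ and $A$ is a set of clauses of $F$ dated at most $L$. The permanent clauses and those of $A$ are *hard*. The other clauses dated at most $L$ are *soft*.

Let $P_r$ be the probability that, under $x$, the following clauses are simultaneously satisfiable:

- the hard clauses;
- the soft clauses, each dropped independently with probability $1/s$;
- a Poisson number, with mean $r$, of fresh random clauses.

Define
$$G=1+\kappa\int_0^t\exp(\kappa r)P_r\,dr,\qquad Z(F)=\langle G^{-s}\rangle,\qquad\varphi_L(F)=-\ln Z(F).$$
Here $\langle\cdot\rangle$ averages over a uniform $x$ and over a set $A$ containing each clause dated at most $L$ independently with probability $\zeta$. As $1\le G\le\exp(\kappa t)$, we have $0\le\varphi_L\le Rn$. Condition (S1) is immediate.

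We check (S2) with $J=[0,2t]$. Fix a state of $F$ and treat all clauses of $S_v$ as soft. Those that are kept form a Poisson process of intensity at least $t\mu$ on the clauses containing $v$. For $r\le t$, they can be coupled so as to include all fresh clauses containing $v$. The other fresh clauses are unchanged by $\sigma$. Thus the value of $P_r$ for $F$ is at least its mean value for $(F+S_v)^\sigma$, and the same holds for $G$. The function $-\ln\langle G^{-s}\rangle$ is increasing and concave in the vector of values of $G$, and making some clauses of $S_v$ hard only lowers it. Jensen's inequality now gives (S2).

*Step 2: choosing $L$.* Write $Z=Z(\Pi)$. Let $Z_{\rm hard}$ and $Z_{\rm soft}$ be its values after a random clause $C$ is added as a hard or as a soft clause. Let $Z_\ell$ be its value after a hard unit clause $\ell$ is added. We use the same subscripts for $G$. Note that $Z\le Z_{\rm soft}\le Z_{\rm hard}$, and that
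$$-\frac{d}{dL}\mathsf E\varphi_L(\Pi)=\mathsf E\ln\frac{\zeta Z_{\rm hard}+(1-\zeta)Z_{\rm soft}}Z\ge\mathsf E\ln\frac{Z_{\rm hard}}Z-\ln\frac1\zeta .$$
By the mean value theorem, we can fix $L$ in its range so that the left-hand side is at most $R/\varepsilon$. Proposition 3.2 with $p=1$ then bounds $\mathsf E\ln(Z_\ell/Z)$ by a constant *independent of $\kappa$*.

By Markov's inequality there is a constant $b$, also independent of $\kappa$, with $\mathsf{Pr}(Z_\ell>bZ)\le\zeta$. Call $\ell$ *cheap* if $Z_\ell\le bZ$. We choose $\kappa$ so small that $5b\sqrt\kappa\le1$.

*Step 3: comparing hard and soft clauses.* Fix $\Pi$ and a state. The derivative $P_r'$ is the mean change of $P_r$ when a hard random clause is added. Integration by parts gives
$$G-\mathsf E_CG_{\rm hard}=-\kappa\int_0^t\exp(\kappa r)P'_r\,dr\le\kappa G .$$
Call $C$ *fatal* for the state if $G_{\rm hard}<G/2$. This has probability at most $2\kappa$. If $C$ is not fatal, then
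$$G_{\rm soft}=(1-1/s)G_{\rm hard}+G/s\le(1+1/s)G_{\rm hard}.$$
Therefore
$$Z_{\rm hard}\le3Z_{\rm soft}+Z_{\rm fatal},\qquad\text{where }Z_{\rm fatal}=\langle G_{\rm hard}^{-s}\mathbf 1_{C\text{ fatal}}\rangle. \tag{5}$$

Let $\ell_1$ and $\ell_2$ be the first two $Y$-literals of $C$. Call a literal *heavy* for the state if, given that $\ell_1$ equals it, $C$ is fatal with probability more than $\sqrt\kappa$. The proportion of heavy literals is at most $2\sqrt\kappa$.

When $\ell_1$ is not heavy, we use $G_{\rm hard}\ge G_{\ell_1}$ and condition on $\ell_1$. When $\ell_1$ is heavy, we use $G_{\rm hard}\ge G_{\ell_2}$ and condition on $\ell_2$, given which $\ell_1$ is heavy with probability at most $4\sqrt\kappa$. Averaging over the states, we obtain
$$\mathsf E_C\big[Z_{\rm fatal}\mathbf 1_{\ell_1,\ell_2\text{ cheap}}\big]\le\sqrt\kappa\,bZ+4\sqrt\kappa\,bZ\le Z. \tag{6}$$

*Step 4: a state with few hard clauses.* Draw a state of $\Pi$ with density $G^{-s}/Z$ with respect to $\langle\cdot\rangle$. By Mecke's formula, (5) and (6),
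$$\mathsf E|A|=L\,\mathsf E\frac{\zeta Z_{\rm hard}}{\zeta Z_{\rm hard}+(1-\zeta)Z_{\rm soft}}\le L\,\mathsf E\min\Big(1,\ 3\zeta+\zeta\frac{Z_{\rm fatal}}Z\Big)\le6\zeta L .$$
In the last step we used that $\ell_1$ or $\ell_2$ fails to be cheap with probability at most $2\zeta$. Hence $|A|\le\omega n$ with probability at least $0.8$.

By Theorem 4.3, with probability $1-o(1)$ the formula $Q\,\Pi_L$ is false and has at most $K_0n$ clauses. Some state in which all clauses are hard then has $G=1$, so
$$Z\ge2^{-m}\zeta^{K_0n}\ge\exp(n-Rn/2).$$
The states with $G>\exp(\kappa t/2)$ contribute at most $\exp(-Rn/2)$ to $Z$, so they are drawn with probability $o(1)$. Also $G\ge\exp(\kappa t)P_t$, because $P_r$ is nonincreasing. Thus, with probability at least $0.8-o(1)$, our state satisfies
$$|A|\le\omega n\qquad\text{and}\qquad P_t\le\exp(-\kappa t/2). \tag{7}$$

*Step 5: adding the remaining clauses.* Condition on $\Pi_L$ and on a state $(x,A)$ satisfying (7). The clauses dated in $(L,L+2t]$ are independent of both. Put $\delta=\kappa\varepsilon/(4\ln s)$. Let $\mathcal B$ be the event that some $(x,y')$ satisfies $A$ and falsifies at most $\delta n$ clauses of $\Pi_{L+2t}$.

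Drop each clause of $\Pi_{L+2t}$ outside $A$ independently with probability $1/s$. On $\mathcal B$, the remaining clauses are satisfiable under $x$ with probability at least $s^{-\delta n}$. The number of new clauses that remain is Poisson with mean at least $t$. Hence $\mathsf{Pr}(\mathcal B)\,s^{-\delta n}\le P_t$, and (7) gives $\mathsf{Pr}(\mathcal B)\le\exp(-\kappa t/4)$.

With probability $1-o(1)$, all clauses of $\Pi_{L+2t}$ are among the first $L_1$. Take $\delta'$ from Lemma 5.2. If the conclusion of that lemma holds and $\mathrm{val}(L_1)\le\delta'n$, then $\mathcal B$ occurs. So $\mathrm{val}(L_1)>\delta'n$ with probability at least $0.7-o(1)$, and $\mathsf E\,\mathrm{val}(L_1)\ge\delta'n/2$.

Changing one clause changes $\mathrm{val}(L_1)$ by at most 1. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathsf{Pr}\big(\mathrm{val}(L_1)\le\delta'n/4\big)\le\exp\big(-\delta'^2n/(8K_0)\big),$$
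which proves the theorem. ∎

## 6. Conclusion

Creignou, Daudé, and Egly (2007) found that one block of universal variables does not alter the nature of the transition for XOR-formulas. For regular models with $e\ge3$, we have shown that the same is true of ordinary clauses under every prefix, and that the order of the scaling window is unchanged as well. The location does change. With one alternation and $m=O(n)$, the universal player's freedom of choice is worth $\Theta(\sqrt{mn})$ clauses.

Our thresholds are centred at $\mathsf EH$, and we have not shown that $\mathsf EH/n$ converges when $m$ is proportional to $n$. For one alternation, Theorems 4.3 and 5.3 reduce this question to the convergence, for each $c$, of $\mathsf E\,\mathrm{val}(\lfloor cn\rfloor)/n$. Indeed, if $c$ lay strictly between the lower and upper limits of $\mathsf EH/n$, this quantity would tend to 0 along one subsequence and stay bounded away from 0 along another.
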